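# How Much Memory Does Distribution-free Contextual Pricing Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts prices to customers whose valuations are linear in their features plus noise of unknown distribution, and observes only whether they buy. Existing policies for general noise keep a table that approximates this distribution. We ask how much the seller actually has to remember. For bounded valuations with arbitrary noise, we show that the minimax regret over $T$ periods with $M$ bits of memory is $T^{2/3}+T/M^2$, up to logarithmic factors. Thus about $T^{1/6}$ bits are necessary and sufficient for the optimal rate, whereas the known optimal policies store about $T^{1/3}$ numbers. More generally, for $\beta$-Hölder noise distributions with any $\beta\ge1$, the minimax regret is $T^{(\beta+1)/(2\beta+1)}+T/M^{\max\{\beta,2\}}$. The memory needed for optimal pricing therefore first rises and then falls with smoothness, peaking at $T^{1/5}$ when $\beta=2$. The upper bounds allow an unknown linear parameter and adaptively chosen contexts. They come from a policy that discards almost every demand estimate it makes and keeps a polygonal approximation of the optimal revenue.

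## 1 Introduction

A contextual pricing policy turns past purchase decisions into a price for the next customer. In the linear valuation model, a customer with features $x$ values the product at $x^\top\theta_0+z$, where neither $\theta_0$ nor the distribution $F$ of $z$ is known. Demand depends on the price $p$ only through its *offset* $p-x^\top\theta_0$ from the *index* $x^\top\theta_0$. The usual approach is to estimate the index, place a grid on the offsets, and maintain a demand estimate at every grid point.

The DIP policy of Luo, Sun and Liu (2021) does this with a very small table, of order $T^{1/6}$ entries. Its regret is $\tilde O(T^{2/3})$ plus a term driven by the error in $\theta_0$. The coarse grid is justified by two assumptions: $F$ is Lipschitz, and revenue falls at most quadratically around the optimal price. Later policies reach $\tilde O(T^{2/3})$ without the quadratic condition (Tullii et al., 2024) and without continuity (Xu and Wang, 2026), but their tables have about $T^{1/3}$ entries.

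This leaves a basic question open. Is DIP's small table a benefit of its assumptions, and could the table be smaller still? Without contexts, logarithmic memory suffices, so it is not evident that any power of $T$ is needed.

We show that $T^{1/6}$ is the right size for regret $T^{2/3}$, with or without those assumptions. We also determine the optimal regret for every memory budget and every smoothness level. The table below gives the consequences, omitting logarithms.

| Noise distribution | Optimal regret | Size of a demand table at that accuracy | Memory necessary and sufficient (this paper) |
|---|---|---|---|
| arbitrary or Lipschitz | $T^{2/3}$ | $T^{1/3}$ | $T^{1/6}$ |
| Hölder, $1<\beta<2$ | $T^{\frac{\beta+1}{2\beta+1}}$ | $T^{\frac1{2\beta+1}}$ | $T^{\frac{\beta}{4\beta+2}}$ |
| Hölder, $\beta\ge2$ | $T^{\frac{\beta+1}{2\beta+1}}$ | $T^{\frac1{2\beta+1}}$ | $T^{\frac1{2\beta+1}}$ |

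The optimal revenue is a convex function of the index, however irregular $F$ is. Hence $K$ well-chosen offsets lose only $O(K^{-2})$ per period. The difficulty is to find them with little memory. Every point of a fine grid must be tested, the results cannot be kept, and an adversary decides which customers are available for each test.

Our Sweep-and-Split (SAS) policy partitions the index range into intervals. Each interval sweeps through the grid with a constant number of counters, and splits when it finds two competitive offsets with different demands. Every split certifies curvature of the optimal revenue. Since the total curvature is bounded, this controls both the memory and the cost of learning the same things repeatedly.

### 1.1 Related Work

**Non-contextual dynamic pricing.** Kleinberg and Leighton (2003) established the $T^{2/3}$ rate, and Wang, Chen and Simchi-Levi (2021) the rate $T^{(\beta+1)/(2\beta+1)}$ for smooth demand. Paes Leme et al. (2023) counted the bits needed to describe a regular valuation distribution.

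**Contextual dynamic pricing.** With unlimited memory, the rate $T^{2/3}$ is attained for Lipschitz noise by Tullii et al. (2024) and Gong, You and Zhang (2024). Xu and Wang (2026) attain it for arbitrary bounded noise and well-conditioned i.i.d. contexts. In fixed dimension they report memory $\tilde O(T^{1/3})$ and total time $\tilde O(T^{4/3})$. Gong et al. (2026) obtain the optimal rate for all $\beta\ge1$ and arbitrary contexts. Fan et al. (2026) learn the optimal price map directly, which is close in spirit to our approach, but assume $\beta\ge2$ and strong unimodality. We know of no earlier memory–regret tradeoff for this model.

We borrow uniform-price regression from Fan, Guo and Yu (2024), its uncertainty-triggered form from Tullii et al. (2024), and the use of a markdown against atoms from Xu and Wang (2022, 2026).

**Bandit algorithms.** Repeated sweeps at increasing precision come from the constant-space algorithm of Liau et al. (2018). Logarithmic memory also suffices for Lipschitz bandits; see Lyu and Huang (2026). Srinivas et al. (2022) prove memory–regret tradeoffs for prediction with experts.

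**Convex approximation.** The $K^{-2}$ rate for polygonal approximation and the corresponding entropy bound are classical (Dudley, 1974; Bronshtein, 1976). Our splitting rule is related to the sandwich algorithm (Rote, 1992), which assumes exact access to tangents.

### 1.2 Notation and Paper Organization

Let $\Lambda=\lceil3\log T\rceil$, and let $|I|$ be the length of an interval $I$. Constants $C$ and those hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the fixed quantities $d,W,a,\beta,H$ below. The notations $\tilde O$ and $\tilde\Theta$ also hide powers of $\Lambda$. In upper bounds we assume that $T$ exceeds a suitable constant.

Section 2 describes the model and the policy. Section 3 states the results and derives the main theorem, and Section 4 concludes. The Appendix contains the remaining proofs.

## 2 Methodology

### 2.1 Problem Setting

In period $t\le T$ the seller sees $x_t\in[-1,1]^d$, whose first coordinate is $1$. The valuation is $v_t=q_t+z_t$, where $q_t=x_t^\top\theta_0$. The noise $z_t\sim F$ has mean zero and is independent of the past, of $x_t$, and of the seller's randomization. The seller posts $p_t\ge0$ and observes $y_t=1\{v_t\ge p_t\}$. The context may depend on $(\theta_0,F)$ and on all earlier prices and responses.

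**Assumption 1.** For known constants $W\ge1$ and $a\in(0,1/4]$, we have $\|\theta_0\|_1\le W$, $q_t\ge a$ and $v_t\in[0,1]$ almost surely.

Bounds of this kind are also imposed by Xu and Wang (2026) and Gong et al. (2026). They imply $|z_t|\le1$. Define
$$S(w)=\mathbb P(z\ge w),\qquad V(q)=\max_{w\in\mathbb R}\,(q+w)S(w),\qquad R_T=\sum_{t=1}^T\big[V(q_t)-p_tS(p_t-q_t)\big].$$
The optimal revenue $V$ is nonnegative and convex, and its right derivative $V'$ takes values in $[0,1]$. The price $a/2$ sells with probability at least $a/2$, so
$$V(q_t)\ge\nu:=a^2/4.$$
If a formula below gives a negative price, we post $0$. This leaves the response unchanged and increases revenue.

Let $\mathcal F_*$ be the class of all noise distributions. For $\beta\ge1$ and $k=\lceil\beta\rceil-1$, let $\mathcal F_\beta$ consist of those $F$ whose first $k$ derivatives are bounded by $H$ and satisfy $|F^{(k)}(w)-F^{(k)}(w')|\le H|w-w'|^{\beta-k}$.

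An **$M$-bit policy** carries a state $\omega_t\in\{0,1\}^M$ between periods. Starting from a fixed state, it uses independent random seeds $\xi_t$ and sets
$$p_t=\pi_t(\omega_t,x_t,\xi_t),\qquad \omega_{t+1}=\pi_t'(\omega_t,x_t,\xi_t,y_t).$$
The maps $\pi_t,\pi'_t$ are arbitrary measurable functions and may depend on $T$ and the known constants. We write $\mathcal R(T,M;\mathcal F)$ for the infimum over such policies of the worst-case $\mathbb E R_T$, under Assumption 1 and $F\in\mathcal F$.

### 2.2 SAS Algorithm

The policy takes a smoothness $\beta\in[1,2]$ and a cell width $r<1$ that is a power of two. For arbitrary noise we use $\beta=1$. Set
$$h=r^{2/\beta},\qquad \mathcal G=h\mathbb Z\cap[-2,2],\qquad \delta=\text{the largest power of two not exceeding }r\sqrt h .$$
Here $\mathcal G$ is the offset grid, which is never stored. Note that $r^2\le\delta\le h\le r$.

#### 2.2.1 Outer Algorithm

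A pilot estimate of the index assigns customers to cells of width $r$. Each cell separately goes through stages with accuracies $\eta=\delta,\delta/2,\dots,r^2$.

> **Algorithm 1 (SAS).** In each period:
>
> 1. Give $x_t$ to the pilot, a copy of Inner Algorithm A with accuracy $\delta$. If it requests a label, post a uniform price in $[0,1]$, return $y_t$, and end the period.
> 2. Otherwise receive its estimate $\hat q_t$ and go to cell $i=\lfloor\hat q_t/r\rfloor$.
> 3. In the cell's first stage, set $u_t=\hat q_t$. In later stages, call Inner Algorithm C, which either uses up the period or returns $u_t$.
> 4. Give $u_t$ to this stage's copy of Inner Algorithm B, with root $I_i=[(i-1)r,(i+2)r]$. It sets the price.
> 5. If $\eta>r^2$ and a leaf has just settled, keep its offset as the cell's *anchor*, erase the stage's other data, and begin the next stage.

When $\beta=1$ we have $\delta=r^2$, so there is one stage and Inner Algorithm C is never used.

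To make the memory bound deterministic, SAS posts $0$ forever if $\hat q_t\notin[0,2)$ or if the total number of leaves exceeds $C/r$. With high probability neither occurs.

#### 2.2.2 Inner Algorithm A

This routine predicts a linear function of the context and requests labels only when it is uncertain. A bar denotes rounding toward zero to a multiple of $1/T$, and $C_0$ is a large constant.

> **Algorithm 2 (accuracy $\eta$).** Maintain $\Sigma=\mathrm{Id}+\sum\bar x\bar x^\top$ and $\sum\bar x\bar Y$, summed over labelled pairs $(x,Y)$. Given $x$, request a label if $\|\bar x\|_{\Sigma^{-1}}>\eta/(C_0\sqrt\Lambda)$. Otherwise return $\bar x^\top\hat\vartheta$, where $\hat\vartheta=\Sigma^{-1}\sum\bar x\bar Y$.

#### 2.2.3 Inner Algorithm B

This routine maintains a binary tree of intervals. Each input $u_t$ goes to the leaf that contains it, with ties broken arbitrarily. That leaf advances its own procedure by one price, while the other leaves wait.

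An offset $w$ with observed purchase frequency $s$ defines the revenue line $\ell(q)=(q+w)s$. A leaf compares one such line at a time with a reference line $\ell_0$ of slope $s_0$. The known constant $B\ge5$ is fixed in Section A.2.

> **Algorithm 3 (leaf $I$ with midpoint $c$, accuracy $\eta$).** Start with $\ell_0\equiv0$. For $\Delta=1,\frac12,\dots,\eta$, make the following *sweep*.
>
> For each $w\in\mathcal G$ in turn, run a *trial* that posts $u_t+w$ on successive visits. After its $n$th response, let $s$ be its purchase frequency, $\ell$ its line, and $\rho=\sqrt{\Lambda/n}$.
>
> 1. **Discard.** If $\ell<\ell_0-3B\rho$ at both endpoints of $I$, end the trial.
> 2. **Split.** Otherwise, if $|I|\,|s-s_0|>B\rho$, erase the leaf's data and start its two halves as new leaves.
> 3. **Finish.** Otherwise, if $\rho=\Delta$, end the trial and call $\ell$ a *finalist*. Keep only the finalist with the largest $\ell(c)$.
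>
> At the end of the sweep, the retained finalist becomes $\ell_0$. After the sweep with $\Delta=\eta$, the leaf is *settled*. From then on it posts $u_t+w_0-2\eta$, where $w_0$ is the offset of $\ell_0$.

A sweep without a finalist is another low-probability failure, after which SAS posts $0$ forever.

**Example 1.** Let $z=\pm1/6$ with equal probability. Near $q=1/2$ we have $V(q)=\max\{q-1/6,\,(q+1/6)/2\}$, which has a kink at $1/2$. On an interval of width $r$ centred there, any single offset loses order $r$ at one end. Adversarial contexts can stay in this interval, so a fixed partition does not give loss $r^2$. SAS refines the partition near the kink, using a bounded number of intervals at each scale.

#### 2.2.4 Inner Algorithm C

For $\beta>1$, estimating the index to accuracy $r^2$ with uniform prices is too expensive. We instead locate a level set of the purchase probability near the anchor, where experiments are cheap. Luo, Sun and Liu (2021) observed that the median level set is a hyperplane that encodes $\theta_0$. We use a different level in each cell. This recovers the index only up to an additive constant, which is enough for Inner Algorithm B.

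> **Algorithm 4 (anchor $w_0$, accuracy $\eta$).**
>
> 1. On the first $n=\Lambda/\eta^2$ calls, post $\hat q_t+w_0+\sigma_th$ with independent uniform signs $\sigma_t$. Set
> $$\hat s=\frac1n\sum y_t,\qquad \hat\kappa=\max\Big\{\frac{\nu}{512},\,-\frac1{nh}\sum\sigma_ty_t\Big\}.$$
> 2. On later calls, give $x_t$ to a private copy of Inner Algorithm A with accuracy $\eta$. If it requests a label, post $\hat q_t+w_0$ and supply $Y_t=\hat q_t+(y_t-\hat s)/\hat\kappa$. Otherwise return its prediction as $u_t$.

## 3 Theory

Our main result gives the optimal regret for every memory budget.

**Theorem 1.** Fix $d\ge2$ and $\beta\ge1$, and let $H$ be at least a constant $H_0(\beta)$. Uniformly over $T\ge2$ and $M\ge1$,
$$\mathcal R(T,M;\mathcal F_*)=\tilde\Theta\Big(T^{2/3}+\frac T{M^2}\Big),\qquad \mathcal R(T,M;\mathcal F_\beta)=\tilde\Theta\Big(T^{\frac{\beta+1}{2\beta+1}}+\frac T{M^{\max\{\beta,2\}}}\Big).$$
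The lower bounds hold without logarithmic losses.

The central ingredient is the following guarantee. Put $k_1=1$ and $k_\beta=2\beta/(\beta-1)$ for $\beta>1$.

**Theorem 2.** Suppose that either $\beta=1$ and $F$ is arbitrary, or $1<\beta\le2$ and $F\in\mathcal F_\beta$. If $T^{-1/4}\le r\le\Lambda^{-k_\beta}$, then SAS uses $O(\Lambda/r)$ bits and
$$\mathbb ER_T=O\big(r^2T+\Lambda^5r^{-2-2/\beta}\big).$$

**Remark 1.** For arbitrary noise, taking $r\asymp\Lambda T^{-1/6}$ gives regret $O(T^{2/3}\log^2T)$ with $O(T^{1/6})$ bits. Each period takes $O(\log T)$ arithmetic operations in fixed dimension. The leaves share only the index estimate. Thus pooling demand estimates across the index range, as DIP and its successors do, is not necessary for the optimal rate.

**Remark 2.** Our instances for the $T/M^2$ lower bound have uniformly bounded $F'$ and $F''$. They satisfy both assumptions of Luo, Sun and Liu (2021), by Proposition 1 of that paper. Hence regret $\tilde O(T^{2/3})$ requires $T^{1/6}$ bits up to logarithms under those assumptions too, even if $\theta_0$ is known.

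### 3.1 Bounds for the Inner Algorithms

The statements in this subsection hold on one event $\mathcal E$ of probability at least $1-1/T$, defined in Section A.1. Propositions 1 and 2 assume the conditions of Theorem 2.

**Lemma 1.** Run Inner Algorithm A with accuracy $\eta\in[T^{-1/2},1]$ and labels bounded by a known constant. It uses $O(\Lambda)$ bits and requests $O(\Lambda^2/\eta^2)$ labels. Suppose that each label has conditional mean within $\eta/\Lambda$ of $x^\top\vartheta$, where $\|\vartheta\|_1\le W+1$. Then every prediction is within $\eta$ of $x^\top\vartheta$.

A uniform price gives a label of mean $\mathbb E[v_t\mid x_t]=q_t$. The pilot therefore satisfies $|\hat q_t-q_t|\le\delta$.

We measure the curvature of $V$ near cell $i$ by
$$J_i=V'(ir+60r)-V'(ir-60r).$$
There are at most $2/r$ cells and $V'$ increases by at most $1$, so
$$\sum_i(r+J_i)\le122.\tag{1}$$
The next proposition charges both memory and regret to this sum.

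**Proposition 1.** Run Inner Algorithm B with root $I_i$ and accuracy $\eta\in[r^2,\delta]$. Suppose that its inputs satisfy $u_t\in I_i$ and $|u_t-q_t-b|\le\eta$ for a fixed, unknown $b$ with $|b|\le r$. Then:

(a) Its tree has $O\big((r+J_i)/r\big)$ nodes.

(b) The total regret of all its trials is $O\big(\Lambda^4(r+J_i)/(hr^2)\big)$.

(c) A settled leaf $I$ has $\ell_0(q)\ge V(q-b)-2B\eta$ for $q\in I$, and incurs regret $O(\eta)$ per visit.

**Proposition 2.** Let $1<\beta\le2$. In every stage of every cell $i$, the inputs to Inner Algorithm B satisfy the hypothesis of Proposition 1 with $|b|\le C\delta$. The periods used by Inner Algorithm C in that stage have total regret $O\big(\Lambda^2(r+J_i)/(hr^2)\big)$.

### 3.2 Higher Smoothness and Lower Bounds

For $\beta\ge2$, a table of local polynomials is already small enough. The next result is a finite-precision version of the approach of Wang, Chen and Simchi-Levi (2021) and Gong et al. (2026).

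**Proposition 3.** For $\beta\ge2$ and $T^{-1/(2\beta+1)}\le h\le1$, some policy with $O(\Lambda/h)$ bits has expected regret $O(\Lambda^2h^\beta T)$ on $\mathcal F_\beta$.

**Proposition 4.** Let $d\ge2$, $\beta\ge1$ and $H\ge H_0(\beta)$.

(a) Every $M$-bit policy has expected regret $\Omega(T/M^{\max\{\beta,2\}})$ on some instance with $F\in\mathcal F_\beta$. This holds with i.i.d. contexts, even if $\theta_0$ is known and $v_t$ is revealed after each period.

(b) Every policy has expected regret $\Omega(T^{(\beta+1)/(2\beta+1)})$ on some instance with $F\in\mathcal F_\beta$.

Part (b) is known (Kleinberg and Leighton, 2003; Wang, Chen and Simchi-Levi, 2021; Gong et al., 2026). We include its short proof for our normalization.

### 3.3 Proofs of Theorems 1 and 2

**Memory.** A leaf stores its interval, its place in the current sweep, two counts and two lines. Each is described by a bounded number of integers of size polynomial in $T$. By Proposition 1(a) and (1), there are $O(1/r)$ leaves on $\mathcal E$, so the cap is not reached if its constant is large. Each cell also stores at most one copy of Inner Algorithm A and $O(1)$ counters. The total is $O(\Lambda/r)$ bits.

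**Regret.** The pilot costs $O(\Lambda^2/\delta^2)=O(\Lambda^2/(hr^2))$. Each cell has at most $\Lambda$ stages. By Propositions 1(b) and 2 and by (1), all trials and all periods used by Inner Algorithm C cost $O(\Lambda^5/(hr^2))$.

Settled leaves set prices only in the last stage, where $\eta=r^2$, and so cost $O(r^2T)$. The complement of $\mathcal E$ contributes at most $1$. Since $h=r^{2/\beta}$, Theorem 2 follows.

**Combination.** For $\beta\le2$, including arbitrary noise with $\beta=1$, let $r$ be the smallest power of two with
$$r\ge\max\{C\Lambda/M,\;T^{-\beta/(4\beta+2)}\}.$$
Then $r^{-2-2/\beta}\le r^2T$. If $r\le\Lambda^{-k_\beta}$, Theorem 2 gives an $M$-bit policy with regret $\tilde O(r^2T)$. Otherwise the trivial bound $R_T\le T$ is already $\tilde O(r^2T)$. This is the claimed upper bound.

For $\beta>2$, use Proposition 3 with $h=\max\{C\Lambda/M,\,T^{-1/(2\beta+1)}\}$, or the trivial bound if $h>1$. Proposition 4 and the inclusion $\mathcal F_1\subset\mathcal F_*$ give the lower bounds. This proves Theorem 1. ∎

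## 4 Conclusion

We have determined the memory–regret tradeoff for linear-valuation pricing with unknown noise, up to logarithmic factors and in fixed dimension. When the noise distribution has fewer than two derivatives, optimal pricing takes polynomially less memory than a demand table of the same accuracy. With two or more derivatives, such a table is optimal.

Two questions remain. Our index estimator stores a $d\times d$ matrix, and we have not determined the best dependence on $d$. It would also be interesting to treat several products, where the optimal revenue depends on several indices.

## Appendix A. Technical Proofs of Lemmas and Propositions

### A.1 Concentration and Proof of Lemma 1

**Lemma 2.** Let $\phi_j$ be bounded predictable vectors of fixed dimension, and let $Y_j$ be bounded adapted labels. Put $\Sigma_n=\mathrm{Id}+\sum_{j\le n}\phi_j\phi_j^\top$ and $\hat\vartheta_n=\Sigma_n^{-1}\sum_{j\le n}\phi_jY_j$. For $n\le T$,
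$$\sum_{j\le n}\min\{1,\|\phi_j\|^2_{\Sigma_{j-1}^{-1}}\}\le C\Lambda.\tag{2}$$
Moreover, with probability at least $1-T^{-5}$, the following holds for all $n\le T$. If $\|\vartheta\|_2\le C$ and the conditional mean of $Y_j$ is within $\zeta$ of $\phi_j^\top\vartheta$ for all $j\le n$, then for every $\phi$,
$$|\phi^\top(\hat\vartheta_n-\vartheta)|\le(C\sqrt\Lambda+\zeta\sqrt n)\,\|\phi\|_{\Sigma_n^{-1}}.\tag{3}$$

*Proof.* Lemma 11 of Abbasi-Yadkori, Pál and Szepesvári (2011) bounds the sum in (2) by $2\log\det\Sigma_n\le C\Lambda$. Their Theorem 1 states that, for conditionally $R$-sub-Gaussian martingale differences $\varepsilon_j$, with probability at least $1-T^{-5}$ and for all $n$,
$$\Big\|\sum_{j\le n}\phi_j\varepsilon_j\Big\|^2_{\Sigma_n^{-1}}\le2R^2\log\big(T^5\sqrt{\det\Sigma_n}\big).$$
Apply this to the centred labels. If $e_j$ denotes the bias of $Y_j$, then
$$\Sigma_n(\hat\vartheta_n-\vartheta)=\sum\phi_j\varepsilon_j+\sum\phi_je_j-\vartheta,\qquad \Big\|\sum\phi_je_j\Big\|_{\Sigma_n^{-1}}\le\|e\|_2\le\zeta\sqrt n.$$
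Cauchy–Schwarz gives (3). ∎

Let $\mathcal E$ be the event that all of the following hold.

- The conclusion of Lemma 2 holds for every regression.
- In every trial and for every $n$, the purchase frequency is within $\sqrt{\Lambda/n}$ of the average conditional purchase probability.
- In step 1 of Algorithm 4, the averages of $y_t$ and $\sigma_ty_t$ are within $2\eta$ of the averages of their conditional means, given the past and $x_t$.

By the Azuma–Hoeffding inequality, each statement in the last two items fails with probability at most $2e^{-2\Lambda}\le2T^{-6}$. At most $O(T)$ routines and trials are started, each at a stopping time. A union bound gives $\mathbb P(\mathcal E)\ge1-1/T$. These inequalities concern bounded variables centred at their true conditional means, so none presupposes that another estimate is accurate. We work on $\mathcal E$ in Sections A.1–A.4.

*Proof of Lemma 1.* Each request adds at least $\eta^2/(C_0^2\Lambda)$ to the sum in (2). The number of requests is therefore $n\le CC_0^2\Lambda^2/\eta^2$. Rounding increases the bias to at most $\zeta=\eta/\Lambda+C/T$. By (3), a prediction has error at most
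$$(C\sqrt\Lambda+\zeta\sqrt n)\frac{\eta}{C_0\sqrt\Lambda}+\frac CT\le\frac{C\eta}{C_0}+C\zeta\sqrt\Lambda+\frac CT\le\eta$$
for large $C_0$ and $T$. The stored entries are multiples of $T^{-2}$ of size $O(T)$, which gives the memory bound. ∎

### A.2 Proof of Proposition 1

Replace $(q_t,z_t)$ by $(q_t+b,z_t-b)$. This leaves valuations and regret unchanged and translates $S$ and $V$ by at most $r$. Within this proof, $S$ and $V$ denote the translated functions, and $|u_t-q_t|\le\eta$.

We may assume that there is at least one input. Then $\nu/2\le V\le2$ on $I_i$. All indices $q$ used below lie in $[-1,2]$, so $|q+w|\le4$ for $w\in\mathcal G$. We always have $\rho\ge\Delta\ge\eta$.

**Step 1: estimated lines.** The price $u_t+w$ sells with probability $\mu_t\in[S(w+\eta),S(w-\eta)]$. Hence throughout a trial,
$$S(w+\eta)-\rho\le s\le S(w-\eta)+\rho.\tag{4}$$
If $q+w\ge0$, this gives $\ell(q)\le(q+w-\eta)S(w-\eta)+5\rho$. If $q+w<0$, then $\ell(q)\le0$. In both cases,
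$$\ell\le V+B\rho\quad\text{on }[-1,2].\tag{5}$$

Next fix $q\in I_i$ and an optimal offset $w^*$. It satisfies $|w^*|\le1+r$ and $q+w^*\ge\nu/2$. We choose a grid point $w=w(q)$ as follows.

- If $\beta=1$, then $h=\eta$. Take $w\in(w^*-2\eta,w^*-\eta]$. By monotonicity, $(q+w)S(w+\eta)\ge V(q)-2\eta$.
- If $\beta>1$, take the grid point nearest to $w^*$. The derivative of revenue vanishes at $w^*$ and is $(\beta-1)$-Hölder. Thus $(q+w)S(w+\eta)\ge V(q)-Ch^\beta-4H\eta$, where $h^\beta=r^2\le\eta$.

In both cases $q+w\ge0$. By (4), we can fix $B$ so that throughout every trial of $w(q)$,
$$\ell(q)\ge V(q)-B\rho.\tag{6}$$

Finally put $j_w=S(w-\eta)-S(w+\eta)$. Telescoping when $\beta=1$, and the Lipschitz bound when $\beta>1$, give
$$\sum_{w\in\mathcal G}j_w\le C\eta/h.\tag{7}$$

**Step 2: the reference line.** We claim that during the sweep $\Delta$ of a node $I$,
$$\ell_0\le V+2B\Delta\ \text{ on }[-1,2],\qquad \ell_0\ge V-4B\Delta\ \text{ on }I.\tag{8}$$
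This holds for $\Delta=1$ and $\ell_0\equiv0$. Suppose it holds for a sweep that ends without a split, and fix $q\in I$.

By (6) and (8), the trial of $w(q)$ always has $\ell(q)\ge\ell_0(q)-3B\rho$. It is never discarded, so it produces a finalist $\ell$. The retained finalist $\ell^*$ has $\ell^*(c)\ge\ell(c)$, and both slopes are within $B\Delta/|I|$ of $s_0$. Therefore
$$\ell^*(q)\ge\ell(q)-B\Delta\ge V(q)-2B\Delta .$$
Together with (5), this proves (8) for $\Delta/2$. It also proves the first claim in (c).

The settled price $u_t+w_0-2\eta$ sells with probability at least $S(w_0-\eta)\ge s_0-\eta$. Its revenue is thus at least $\ell_0(u_t)-6\eta$, also when the price is replaced by $0$. Since $V$ is $1$-Lipschitz, (c) follows.

**Step 3: splits certify curvature.** Suppose a node of length $\lambda$ splits, and let $\gamma=|s-s_0|$, so that $\lambda\gamma>B\rho$. The line was not discarded, which together with (8) gives
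$$\ell_0(c)\ge V(c)-4B\rho,\qquad \ell(c)\ge V(c)-7B\rho-\lambda\gamma/2.$$
Evaluate the steeper of these lines at $c+16\lambda$ and the other at $c-16\lambda$. By (5) and (8),
$$V(c+16\lambda)+V(c-16\lambda)-2V(c)\ge\tfrac{31}2\lambda\gamma-14B\rho\ge\eta.$$
Convexity gives $V'(c+16\lambda)-V'(c-16\lambda)\ge\eta/(16\lambda)$.

For fixed $\lambda$, the intervals $(c-16\lambda,c+16\lambda]$ cover each point at most $32$ times. After undoing the translation, they lie in the interval that defines $J_i$. The number of split nodes of length $\lambda$ is therefore at most
$$\min\{3r/\lambda,\;512\lambda J_i/\eta\}.\tag{9}$$
The sum of (9) over all levels is $O(\sqrt{rJ_i/\eta})=O((r+J_i)/r)$, because $\eta\ge r^2$. This proves (a).

A split requires $\lambda>\eta$, so there are at most $\Lambda$ levels. Summing over all nodes and using (9) again,
$$\sum_I\frac1{|I|}\le\frac{C\Lambda(r+J_i)}{r^2},\qquad\sum_I|I|\le3\Lambda r.\tag{10}$$

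**Step 4: few trials are long.** Fix a node $I$ and a sweep $\Delta$. Let $n_w+1$ be the number of periods spent in the trial of $w$, whether or not it is completed. After each of its first $n_w$ responses, the trial caused neither a discard nor a split. At those times, (5) and (8) give
$$|s-s_0|\le B\rho/|I|,\qquad V-8B\rho\le\ell\le V+B\rho\ \text{ on }I.\tag{11}$$
It follows that $|(c+w)s_0-V(c)|\le12B\rho/|I|$.

If $4B\Delta\le\nu/4$, then $\ell_0(c)\ge\nu/4$ and hence $s_0\ge\nu/16$. This confines $w$ to an interval of length $C\rho/|I|$. If $4B\Delta>\nu/4$, then $\rho$ is bounded below, and the same conclusion holds because $w\in[-2,2]$. Thus, for $1\le m\le\Lambda/\Delta^2$,
$$\#\{w:n_w\ge m\}\le1+\frac{C\sqrt{\Lambda/m}}{h|I|}.$$
Using $\sqrt n\le\sum_{m\le n}m^{-1/2}$, we obtain
$$\sum_w\sqrt{\Lambda n_w}\le\frac{2\Lambda}\Delta+\frac{C\Lambda^2}{h|I|}.\tag{12}$$

**Step 5: regret of the trials.** Consider the first $n=n_w\ge1$ periods of a trial. Let $\bar\mu$ be the average of their purchase probabilities, and let $\ell$ and $\rho$ be the values after these periods. Since $|s-\bar\mu|\le\rho$ and $|\mu_t-\bar\mu|\le j_w$,
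$$\sum_t(u_t+w)\mu_t=\sum_t(u_t+w)\bar\mu+\sum_t(u_t-c)(\mu_t-\bar\mu)\ge\sum_t\ell(u_t)-4n\rho-n|I|j_w .$$
By (11), the whole trial has regret at most $1+C\sqrt{\Lambda n_w}+n_w|I|j_w$. The factor $|I|$ in the last term keeps atoms of $F$ affordable when many nodes test the same offset.

Now sum over $w$ using (7), (12) and $n_w\le\Lambda/\Delta^2$, and then sum over the sweeps. The trials of node $I$ cost at most
$$C\Big(\frac\Lambda\eta+\frac{\Lambda^3}{h|I|}+\frac{\Lambda|I|}{h\eta}\Big).$$
Summing over nodes with (a), (10), $\eta\ge r^2$ and $h\le r$ proves (b). ∎

### A.3 Proof of Proposition 2

Here $S$ and $V$ are the original functions. The condition on $r$ gives
$$\delta/h\le r^{1-1/\beta}\le\Lambda^{-2}.\tag{13}$$
We use induction over the stages of cell $i$. The first stage has $b=0$. Consider a later stage with accuracy $\eta$. Its anchor $w_0$ comes from a settled leaf with midpoint $c$ in the previous stage, whose shift satisfies $|b'|\le C\delta\le h$.

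Let $g(q,w)=V(q)-(q+w)S(w)\ge0$, and put $q^*=c-b'$ and $w_1=w_0+b'$. Proposition 1(c), (4) and the Lipschitz continuity of $S$ give
$$g(q^*,w_1)\le C\eta.\tag{14}$$
On the bounded ranges used below, the Hölder condition gives
$$|g(q,w+e)-g(q,w)-e\,\partial_wg(q,w)|\le C|e|^\beta.\tag{15}$$

**Demand is steep at the anchor.** Apply (15) at $(q^*,w_1)$ with $e=\pm h$. Since $g\ge0$ and $h^\beta\le\eta$,
$$|(q^*+w_1)F'(w_1)-S(w_1)|=|\partial_wg(q^*,w_1)|\le C\eta/h\le C\Lambda^{-2}.$$
Also $V(q^*)\ge\nu/2$, so (14) gives $(q^*+w_1)S(w_1)\ge\nu/4$, with $0<q^*+w_1\le4$. Thus $S(w_1)\ge\nu/16$ and $F'(w_1)\ge\nu/128$ for large $T$. By Hölder continuity of $F'$,
$$\kappa:=F'(w_0)\ge\nu/256.$$

**The labels are nearly linear.** Put $e_t=\hat q_t-q_t$, so that $|e_t|\le\delta$. In step 1 of Algorithm 4, the purchase probability is
$$S(w_0)-\kappa(e_t+\sigma_th)+O(h^\beta).$$
Averaging over $\sigma_t$, the conditional mean of $y_t$ is $S(w_0)+O(\delta)$, and that of $-\sigma_ty_t$ is $\kappa h+O(h^\beta)$. Therefore
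$$|\hat s-S(w_0)|\le C\delta,\qquad|\hat\kappa-\kappa|\le C\eta/h.$$

Define $b=(S(w_0)-\hat s)/\hat\kappa$. Then $|b|\le C\delta$, with a constant that does not depend on $b'$. In step 2, the label $Y_t$ has conditional mean
$$q_t+b+e_t(1-\kappa/\hat\kappa)+O(\delta^\beta).$$
We have $\delta^\beta=r^2(\delta/h)^\beta\le\eta\delta/h$. By (13), the last two terms total at most $C\eta\delta/h\le\eta/\Lambda$ in absolute value.

The function $q_t+b$ is linear in $x_t$, since the first coordinate of $x_t$ is $1$. Lemma 1 now gives $|u_t-q_t-b|\le\eta$. Moreover $|u_t-\hat q_t|\le C\delta\le r$, so $u_t\in I_i$. This completes the induction.

**The experiments are cheap.** The right derivative of $g(\cdot,w_1)$ is $V'-S(w_1)$. It varies by at most $J_i$ on $[q^*-4r,q^*+4r]$, an interval that contains every $q_t$ assigned to the cell.

Since $g(q^*\pm r,w_1)\ge0$, this derivative has absolute value at most $g(q^*,w_1)/r+J_i$ at $q^*$. Consequently
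$$g(q_t,w_1)\le5g(q^*,w_1)+8rJ_i .$$
Adding (15) for $e$ and $-e$, and using $g\ge0$, gives $g(q,w+e)\le2g(q,w)+C|e|^\beta$. Every price posted by Algorithm 4 has true offset within $3h$ of $w_1$, so its regret is $O(\eta+rJ_i)$.

There are $O(\Lambda^2/\eta^2)$ such prices. Their total regret is at most
$$C\Lambda^2\Big(\frac1\eta+\frac{rJ_i}{\eta^2}\Big)\le\frac{C\Lambda^2(r+J_i)}{r^3}\le\frac{C\Lambda^2(r+J_i)}{hr^2}.\qquad∎$$

### A.4 Proof of Proposition 3

Run the pilot with accuracy $h$ and clip its predictions to $[0,1]$. When it predicts $\hat q_t$, assign each price $p\in\{0,1/T,\dots,1\}$ to bin $j=\lfloor(p-\hat q_t)/h\rfloor$. There are $O(1/h)$ bins, and $|p-q_t-jh|\le2h$.

Let $\phi=\phi(x_t,p)$ list the monomials in $(\bar x_t,p)$ of degree less than $\beta$. Taylor expansion of $S$ at $jh$ gives a fixed vector $\vartheta_j$ of bounded norm such that, for prices in bin $j$,
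$$|S(p-q_t)-\phi^\top\vartheta_j|\le\zeta:=Ch^\beta.$$
Keep a separate ridge regression of $y_t$ on $\phi$ in each bin, with matrix $\Sigma_j$, estimate $\hat\vartheta_j$ and count $n_j$. These can be stored exactly in $O(\Lambda)$ bits per bin. Post the price that maximizes $p(\phi^\top\hat\vartheta_j+\mathrm{rad})$, where
$$\mathrm{rad}=(C\sqrt\Lambda+\zeta\sqrt{n_j})\|\phi\|_{\Sigma_j^{-1}}+\zeta.$$

Rounding the optimal price down loses at most $1/T$. By (3), each period therefore costs at most $1/T+\min\{1,2\,\mathrm{rad}\}$. By (2) and Cauchy–Schwarz, a bin used $N$ times costs $O(\Lambda\sqrt N+\zeta N\sqrt\Lambda)$. Including the pilot, the regret is
$$O\big(\Lambda\sqrt{T/h}+\sqrt\Lambda\,h^\beta T+\Lambda^2h^{-2}\big).$$
This is $O(\Lambda^2h^\beta T)$ because $h^{2\beta+1}T\ge1$. ∎

### A.5 Proof of Proposition 4

Fix a $C^\infty$ function $G$ with the following properties. It equals $p$ for $p\le1/4$, is concave and nondecreasing up to $3/4$, and equals a constant $G^*$ on $[1/2,3/4]$. After that it is nonincreasing, and it vanishes from $7/8$ on. Then $1/4\le G^*<1/2$.

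Put $D(p)=G(p)/p$, with $D=1$ for $p\le1/4$. This is the smooth survival function of a variable $Z\in[1/4,7/8]$. Its revenue curve $G$ is maximal on all of $[1/2,3/4]$.

**Part (a): the instances.** Let $\alpha=\max\{\beta,2\}$ and $K=2M$. Divide $D([1/2,3/4])\subset[1/3,1)$ into $K$ intervals of length $2h$, with midpoints $u_1,\dots,u_K$. Thus $h\asymp1/M$.

Fix a smooth odd function $\psi$ supported in $[-1,1]$, with $0\le\psi\le1$ on $[0,1]$ and $\psi(s)=s$ on $[0,1/2]$. For $\sigma\in\{\pm1\}^K$ and a small constant $c_0\le1/24$, define
$$A(u)=h^2\sum_k\sigma_k\psi\Big(\frac{u-u_k}h\Big),\qquad\tau=c_0h^{\alpha-2},\qquad\Phi(p)=p+\tau\big[A(D(p))-D(p)\big].$$
The function $\tau A$ is a sum of disjoint bumps of width $2h$ and height at most $c_0h^\alpha$. Hence $\Phi$ minus the identity has $\alpha$-Hölder norm $O(c_0)$. For small $c_0$, the map $\Phi$ is an increasing bijection of $\mathbb R$ with $\Phi'\ge1/2$. By the chain rule, the survival function $D\circ\Phi^{-1}$ of $\Phi(Z)$ has $\alpha$-Hölder norm bounded independently of $M$ and $\sigma$.

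In each period draw $k$ uniformly from $\{1,\dots,K\}$, show the context $(1,u_k,0,\dots,0)$, and let the valuation be $\Phi(Z)+2\tau u_k\in[0,1]$, with a fresh copy of $Z$. The variable $D(Z)$ is uniform on $[0,1]$ and $\int A=0$. Hence the parameter is
$$\theta_0=(\mathbb EZ-\tau/2,\,2\tau,\,0,\dots,0)$$
for every $\sigma$. We have $\|\theta_0\|_1\le1$ and $q_t\ge1/4$. Thus Assumption 1 holds, and $F\in\mathcal F_\beta$ for $H\ge H_0(\beta)$.

**Part (a): a good price reveals a bit.** In context $k$, write the posted price as $\Phi(p)+2\tau u_k$ and put $u=D(p)$. Its revenue is
$$G(p)+\tau u_k^2+\tau\big[uA(u)-(u-u_k)^2\big].$$
At $u=u_k+\sigma_kh/8$, we have $G(p)=G^*$, and the bracket is at least $h^2/24-h^2/64\ge h^2/40$.

If instead $\sigma_k(u-u_k)\le0$, the bracket is at most $0$. Indeed, $A(u)\le0$ when $|u-u_k|\le h$, and $uA(u)\le h^2$ everywhere. Such a price therefore has regret at least $c_0h^\alpha/40$.

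Because $A(u_k)=0$, the price $P_k$ with demand $u_k$ does not depend on $\sigma$. Guess $\sigma_k=1$ if the policy would post less than $P_k$ in context $k$, and guess $\sigma_k=-1$ otherwise. A wrong guess implies regret at least $c_0h^\alpha/40$ in that context.

**Part (a): the state cannot hold the bits.** We use the random access code argument (Ambainis et al., 2002). Take $\sigma$ uniform and fix $t$. All $K$ guesses are functions of $(\omega_t,\xi_t)$. Let $e_k$ be their error probabilities, $\bar e$ their average, and $\mathsf h$ the binary entropy. Independence of the signs, Fano's inequality and concavity give
$$M\ge I(\sigma;\omega_t,\xi_t)\ge\sum_k\big(1-\mathsf h(e_k)\big)\ge K\big(1-\mathsf h(\bar e)\big).$$
Since $K=2M$, this forces $\bar e\ge1/10$. The current context is independent of $(\sigma,\omega_t,\xi_t)$, so every period has expected regret at least $c_0h^\alpha/400$.

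Summing over $t$ and choosing the worst $\sigma$ proves (a). The argument does not depend on how the state is updated, so it also applies when valuations are revealed.

**Part (b).** Use the constant context $(1,0,\dots,0)$, with the mean valuation as the intercept. Divide $[1/2,3/4]$ into $K=4\lceil T^{1/(2\beta+1)}\rceil$ equal intervals. Obtain $D_j$ by adding to $D$ a rescaled smooth nonnegative bump of height $c_0K^{-\beta}$, supported in interval $j$.

On $[1/2,3/4]$, the derivative $D'$ is negative and bounded away from $0$, and $D$ is bounded away from $0$ and $1$. Hence for small $c_0$, each $D_j$ is an admissible survival function.

Let $N_j$ count the prices in interval $j$. Under $D$, some $j$ has $\mathbb EN_j\le T/K$. The Kullback–Leibler divergence between the histories under $D$ and $D_j$ is then at most $Cc_0^2K^{-2\beta}T/K\le1/8$. By Pinsker's inequality, $\mathbb EN_j\le T/2$ under $D_j$.

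Every price outside interval $j$ loses at least $c_0K^{-\beta}/2$ under $D_j$. The regret is therefore $\Omega(TK^{-\beta})=\Omega(T^{(\beta+1)/(2\beta+1)})$. ∎

## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Ambainis, A., Nayak, A., Ta-Shma, A. and Vazirani, U. (2002). Dense quantum coding and quantum finite automata. *Journal of the ACM*.

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Mathematical Journal*.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*.

Fan, J., Guo, Y. and Yu, M. (2024). Policy optimization using semiparametric models for dynamic pricing. *Journal of the American Statistical Association*.

Fan, Y., Han, Y., Lv, J., Xu, X. and Zhou, Z. (2026). Harnessing unimodality in semiparametric contextual pricing via oracle price map learning. arXiv:2605.15411.

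Gong, X., You, W. and Zhang, J. (2024). Minimax optimality in contextual dynamic pricing with general valuation models. arXiv:2406.17184.

Gong, X., Zhang, Z., Miao, Z. and Zhang, J. (2026). Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142.

Kleinberg, R. and Leighton, T. (2003). The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*.

Liau, D., Price, E., Song, Z. and Yang, G. (2018). Stochastic multi-armed bandits in constant space. *AISTATS*.

Luo, Y., Sun, W. W. and Liu, Y. (2021). Distribution-free contextual dynamic pricing. arXiv:2109.07340.

Lyu, Z. and Huang, Z. (2026). Memory–batch tradeoffs in Lipschitz bandits. arXiv:2608.07922.

Paes Leme, R., Sivan, B., Teng, Y. and Worah, P. (2023). Description complexity of regular distributions. *EC*.

Rote, G. (1992). The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*.

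Srinivas, V., Woodruff, D. P., Xu, Z. and Zhou, S. (2022). Memory bounds for the experts problem. *STOC*.

Tullii, M., Gaucher, S., Merlis, N. and Perchet, V. (2024). Improved algorithms for contextual dynamic pricing. *NeurIPS*.

Wang, Y., Chen, B. and Simchi-Levi, D. (2021). Multimodal dynamic pricing. *Management Science*.

Xu, J. and Wang, Y.-X. (2022). Towards agnostic feature-based dynamic pricing: Linear policies vs linear valuation with unknown noise. *AISTATS*.

Xu, J. and Wang, Y.-X. (2026). Optimal contextual pricing under agnostic non-Lipschitz demand. arXiv:2605.05609.
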